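# Two Rounds Suffice: Sharp Bounds on the Evaluation Blind Spot

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2026) models a benchmark as a width of a convex capability profile. In that model, $m$ well-spread benchmarks accurate to $\varepsilon$ determine a profile of radius $R$ in $d$ dimensions up to Hausdorff distance $\varepsilon+CRm^{-1/(d-1)}$. We show that a single opportunity to choose new benchmarks doubles the exponent, with no smoothness assumption. Two rounds of width measurements, the first one random, leave a blind spot of
$$\varepsilon+\Theta\big(\sqrt{\varepsilon R}\,m^{-1/(d-1)}+R\,m^{-2/(d-1)}\big),$$
and no number of further rounds does better. The constants are absolute: they do not depend on $d$, $m$ or $\varepsilon$. We also give the sharp bound when the first round has a smaller budget than the second, and we show that three rounds attain the optimum without randomness. Finally, two *deterministic* rounds attain the optimal rate if and only if Danzer's problem has a positive answer in dimension $d-1$.

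## 1 Introduction

**A score is a width.** In the stereological model of Wang (2026), a capability profile is a convex body and a benchmark reports its width in one direction. Finitely many widths are shared by many bodies, and the largest Hausdorff distance between two of them is the *blind spot*. Wang's Theorem 2 bounds it by $\varepsilon+CRm^{-1/(d-1)}$ with $C=O(\sqrt d\,(\log m)^{1/(d-1)})$. The faster rate $m^{-2/(d-1)}$ is stated there for $C^{1,1}$ support functions, with noise term $\varepsilon\log m$. That paper also asserts that choosing widths adaptively gains nothing. We show that it gains the whole difference between the two rates, and we determine how much adaptivity is needed.

**Survey, then refine.** A first round of random directions locates the regions where the support function bends sharply. A second round concentrates on those regions. This gives the smooth rate for every body, with coefficient one on $\varepsilon$ and the exact order of the excess over $\varepsilon$ (Theorem 1). With $m_1\le m_2$ measurements in the two rounds, the noiseless blind spot has order $R(m_1m_2)^{-1/(d-1)}$, so the two budgets multiply (Theorem 2). The main tool is a packing inequality for Macbeath regions of unequal heights (Proposition 3).

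**Closest earlier work.** The exponent $2/(d-1)$ is classical for approximating a known body by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975). Sequential algorithms with exact oracles attain it in the plane (Rote, 1992) and, in terms of the number of vertices or facets, in higher dimension (Kamenev, 1999, 2018). Those algorithms adapt at every step. We count every scalar measurement, allow adversarial errors, adapt once, and obtain matching bounds uniformly in the dimension. Section 7 gives further comparisons.

**Discrete geometry.** Danzer asked in the 1960s whether a point set of bounded density can meet every convex body of volume one. Theorem 3 shows that this question is equivalent to removing the randomness from the two-round bound.

## 2 Setup

**Measurements.** Identify the visible subspace with $\mathbb R^d$, where $d\ge2$ is an integer. A *profile* is a nonempty origin-symmetric compact convex set $K\subset RB^d$, where $B^d$ is the Euclidean unit ball. Its support function is $h_K$ and its width is $w_K=2h_K$. The Hausdorff distance is $\delta_H(K,L)=\max_{|u|=1}|h_K(u)-h_L(u)|$.

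A measurement in a unit direction $u$ returns any number $y$ with $|y-w_K(u)|\le\varepsilon$. A profile is *consistent* if it could have produced all the answers. The *blind spot* is the $\delta_H$-diameter of the set of consistent profiles. Any consistent profile therefore estimates $K$ to within the blind spot.

Two consistent profiles have support functions within $\varepsilon$ at each measured direction. Our upper bounds cover Wang's notion of indistinguishability, because two bodies whose widths agree within $\varepsilon$ are both consistent with the exact widths of either.

**Rounds.** An *$r$-round strategy* knows $d,R,\varepsilon$ and measures $r$ batches of directions. Each batch may depend on the answers to earlier batches. Let $\Delta_r(m,\varepsilon)$ be the infimum of the blind spots that a deterministic $r$-round strategy can guarantee with at most $m$ measurements in total.

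Define $\Delta_r^{\rm ran}(m,\varepsilon)$ likewise for randomised strategies that succeed with probability at least $2/3$ for every profile and every rule for choosing errors. The profile is fixed before the coins are tossed, but the errors may depend on the coins. A fixed suite has $r=1$, and full adaptivity is $r=m$.

**Remark (Non-symmetric bodies).** A general body $K$ has the same widths as $(K-K)/2$, and the results apply to this symmetrisation.

**Notation.**

| Symbol | Meaning |
|---|---|
| $d$ | visible dimension |
| $n=d-1$ | dimension of the sphere of directions |
| $m$; $m_1,m_2$ | total budget; budgets of two rounds |
| $\omega$; $\omega_j$ | $m^{-1/n}$; $m_j^{-1/n}$ |
| $c,C$ | positive absolute constants, which may change between occurrences |
| $C_0,C_1,C_2$ | fixed absolute constants, each at least $1$ |

## 3 Indistinguishability Bound

**Theorem 1 (Sharp indistinguishability bound).** *Let $d\ge2$, $m\ge1$, $0\le\varepsilon\le R/2$ and $\omega=m^{-1/(d-1)}$.*

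**(a) One round.**
$$\varepsilon+cR\omega\le\Delta_1^{\rm ran}(m,\varepsilon)\le\Delta_1(m,\varepsilon)\le\varepsilon+CR\omega.$$

**(b) Two rounds, randomised.**
$$\Delta_2^{\rm ran}(m,\varepsilon)\le\varepsilon+C\big(\sqrt{\varepsilon R}\,\omega+R\omega^2\big).$$

**(c) Three rounds, deterministic.**
$$\Delta_3(m,\varepsilon)\le\varepsilon+C\big(\sqrt{\varepsilon R}\,\omega+R\omega^2\big).$$

**(d) Tightness.** *For every $r$,*
$$\Delta_r(m,\varepsilon)\ge\Delta_r^{\rm ran}(m,\varepsilon)\ge\varepsilon+c\big(\sqrt{\varepsilon R}\,\omega+R\omega^2\big).$$

Part (a) is elementary and its exponent is known. It removes the growing factor from Wang's constant, and it shows that a better exponent requires a second round. Parts (b) and (c) are the main content. In particular they give $2\varepsilon+CRm^{-2/(d-1)}$ for all profiles, including polytopes.

*Proof outline.* In a chart of the sphere, $h_K$ is a convex function of $n$ variables. The first round covers the chart by convex patches, possibly very thin. On patch $i$, the function is known up to some error $t_i$. Reducing every error to $\varepsilon+\eta$ in one more round costs about $\sum_i(t_i/\eta)^n$ measurements.

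A patch of volume $v$ and error $t$ is associated with a set of slopes of normalised volume about $t^n/v$. All patches associated with one slope lie in one sublevel set of the tilted function. If the errors exceed the noise level, that sublevel set contains an unsampled hole of comparable volume, which for random points is about $1/m$. Integrating over slopes gives $\sum_i t_i^n\le C^n/m$ when $\varepsilon=0$, and hence $\eta\le Cm^{-2/n}$. The full proof is in Appendices A–D.

## 4 Budget Allocation

A small first round already helps. For $\Lambda\ge1$ put
$$\Phi(\Lambda)=\big(\sqrt{\varepsilon R}+R\,\Lambda^{1/(d-1)}\omega_1\big)\,\omega_2 .$$

**Theorem 2 (Two budgets).** *Let $0\le\varepsilon\le R/2$ and $1\le m_1\le m_2$. Consider two-round strategies with at most $m_j$ measurements in round $j$.*

**(a) Random first round.** *For each $\beta\in(0,1)$, some strategy has blind spot at most $\varepsilon+C\Phi(\log(e/\beta))$ with probability at least $1-\beta$, for every profile and all errors.*

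**(b) Fixed first round.** *Some deterministic strategy always has blind spot at most $\varepsilon+C\Phi(\log(em_1))$.*

**(c) Tightness.** *For every randomised strategy there are a profile and an error rule for which the blind spot is at least $\varepsilon+c\Phi(1)$ with probability at least $4/5$.*

*Proof in Appendices C and D.* It uses the Blaschke–Santaló, Bourgain–Milman and Rogers–Shephard inequalities and the $\epsilon$-net theorem.

## 5 Deterministic Designs

Theorem 2(b) misses the optimum by a factor of at most $C(\log em_1)^{1/(d-1)}$. Whether this factor can be removed depends on the following Danzer–Rogers property.

> $(\mathrm{DR}_n)$ There is $\Gamma<\infty$ such that, for every $v\in(0,1]$, some set of at most $\Gamma/v$ points meets every convex body in $[0,1]^n$ of volume at least $v$.

This is trivial for $n=1$. For $n\ge2$ it is equivalent to the existence of a set in $\mathbb R^n$ that meets every convex body of volume one and has $O(T^n)$ points within distance $T$ of the origin. See Solomon and Weiss (2016, Theorem 1.4), where boxes may be replaced by convex bodies using John's theorem. This is Danzer's problem, which to our knowledge is open.

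**Theorem 3 (Equivalence with Danzer's problem).** *Fix $d\ge2$ and $R>0$.*

**(a) Sufficiency.** *If $(\mathrm{DR}_{d-1})$ holds, there is a constant $C(d)$ such that, for all $m\ge1$ and $0\le\varepsilon\le R/2$,*
$$\Delta_2(m,\varepsilon)\le\varepsilon+C(d)\big(\sqrt{\varepsilon R}\,\omega+R\omega^2\big).$$

**(b) Necessity.** *If $(\mathrm{DR}_{d-1})$ fails, then $m^{2/(d-1)}\Delta_2(m,0)\to\infty$ as $m\to\infty$.*

*Proof in Appendix E.* One large hole in the first round does not prove (b), because a Lipschitz function can hide little in a thin hole. The proof finds many holes of the same shape, placed so that one convex function has a sharp vertex in each.

## 6 Corollary in Practice

**Corollary (Number of benchmarks).** *Let $0\le\varepsilon\le R/2$ and $0<\eta\le R$. The least budget $m\ge1$ that achieves blind spot $\varepsilon+\eta$ is given, up to absolute factors in $m^{1/(d-1)}$, by the following table.*

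| Protocol | $m^{1/(d-1)}$ |
|---|---|
| fixed suite | $R/\eta$ |
| two randomised rounds, three deterministic rounds, or full adaptivity | $\sqrt{R(\varepsilon+\eta)}/\eta$ |

This follows by solving the bounds of Theorem 1 for $\omega$. When $\eta\ge\varepsilon$, the second round replaces the number of benchmarks by its square root, up to a factor $C^d$.

## 7 Related Work

The non-adaptive lower bound $m^{-1/(d-1)}$ is due to Sonnevend (1980), as reported by Kamenev (2018). Sonnevend also studied sequential methods, and Lammel and Küfer (2023) analyse related algorithms in multiobjective optimisation. Kamenev (2018) attains the exponent $2/(d-1)$ in one round using nearest-point projections, a stronger measurement than a width. We do not claim the exponent itself as new. We know of no earlier result attaining it from support values in a bounded number of rounds for general bodies with $d\ge3$.

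Guntuboyina (2012) treats stochastic noise and $L^2$ loss. Simchowitz et al. (2018) study adaptive sampling of a univariate convex function under stochastic noise. Filmus et al. (2026) determine the excess over the adversarial noise floor when the unknown is a single point; we study that excess for a convex body.

Our regions are those of Macbeath (1952), and Lemma 1 is a form of their standard engulfing property (Ewald et al., 1970; Bárány and Larman, 1988). Counting such regions through polarity and the Mahler volume is due to Arya et al. (2019, 2023), and Lemma 4 is a functional version of their count. Proposition 3 allows unequal heights, which is what random sampling produces. Avoiding a logarithm by averaging over the holes of a random sample, and resampling inside large holes, are ideas of Clarkson and Shor (1989) and Chazelle and Friedman (1990).

## 8 Discussion

**Scope and limitations.** The results concern the width model, and they assume that any visible direction can be measured. They say nothing about directions outside the visible subspace. We bound measurements and rounds, but not running time. The absolute constants are large, so we make no numerical claim about existing leaderboards.

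**What remains open.** For $d\ge3$, the optimal deterministic rate needs either two or three rounds. By Theorem 3, deciding which is the same as solving Danzer's problem in dimension $d-1$.

## Appendix A. A packing inequality for convex functions

### A.1 Setup and tools

We write $|\cdot|$ for volume and for Euclidean length, $M^\circ$ for the polar of $M$, and $\kappa_n=|B^n|$. We use the following standard facts about convex bodies in $\mathbb R^n$. For (BS) and (RS), see Schneider (2014).

- **(BS)** Every body $Z$ has an interior point $s$ with $|Z|\,|(Z-s)^\circ|\le\kappa_n^2$. If $Z=-Z$, one may take $s=0$.
- **(RS)** $|Z-Z|\le4^n|Z|$.
- **(BM)** If $M=-M$, then $|M|\,|M^\circ|\ge c^n\kappa_n^2$ (Bourgain and Milman, 1987).
- **(Net)** Any subset of the unit ball of a norm has an $a$-net, in that norm, of at most $(1+2/a)^n$ points.
- **(VC)** Draw $j$ independent points from a probability measure. The probability that they miss some polytope with at most $k$ facets and measure at least $a$ is at most $2(2j+1)^{(n+1)k}2^{-aj/2}$. This is the $\epsilon$-net bound of Blumer et al. (1989), combined with Sauer's lemma for half-spaces.

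In Appendices A and B, $B\subset\mathbb R^n$ is an **arbitrary** origin-symmetric convex body, $\Omega=2B$, and $\mu$ is the uniform probability measure on $\Omega$. Let $\mathcal F$ be the class of continuous convex functions $\Omega\to[0,1]$, extended by $+\infty$ outside $\Omega$.

Fix $F\in\mathcal F$. For $x\in\operatorname{int}\Omega$ and $t>0$, define the origin-symmetric convex body
$$M(x,t)=\{y:F(x+y)+F(x-y)-2F(x)\le t\}.$$
Then $x+M(x,t)\subset\Omega$, and
$$M(x,t)\subset M(x,\lambda t)\subset\lambda M(x,t)\quad(\lambda\ge1),\qquad B\subset M(x,2)\quad(x\in B).\tag{1}$$
The *core* of $(x,t)$ is $x+\frac1{144}M(x,t)$.

For $p\in\mathbb R^n$, a *$p$-section* is a set $\{z\in\Omega:F(z)-p\cdot z\le\lambda\}$ with $\lambda\in\mathbb R$. For fixed $p$, the $p$-sections are nested.

In the next two proofs, $p_0$ is a subgradient of $F$ at $x$ and
$$g(y)=F(x+y)-F(x)-p_0\cdot y\ge0.$$
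Thus $g(0)=0$ and $M(x,t)=\{y:g(y)+g(-y)\le t\}$.

### A.2 Regions and their slopes

**Lemma 1 (Engulfing).** *If $x'\in x+\frac14M(x,t)$, then $\frac14M(x,t)\subset M(x',t)\subset2M(x,t)$.*

*Proof.* Write $M=M(x,t)$ and $z=x'-x$. If $y\in\frac14M$, then $z\pm y\in\frac12M$, so $g(z\pm y)\le t/2$. Hence $g(z+y)+g(z-y)-2g(z)\le t$, that is, $y\in M(x',t)$.

If $y\in M(x',t)$, add the two inequalities $g(\pm y/2)\le\frac12g(z\pm y)+\frac12g(-z)$. This gives
$$g(y/2)+g(-y/2)\le t/2+g(z)+g(-z)\le 3t/4,$$
so $y\in2M$. ∎

**Lemma 2 (Many slopes have a small section).** *Let $x\in B$, $0<t\le4$ and $M=M(x,t)$. There is a convex body $\Pi\subset5B^\circ$ with $|\Pi|\ge(t/16)^n|M^\circ|$ such that, for each $p\in\Pi$, some $p$-section $S(p)$ satisfies*
$$x+M\subset S(p),\qquad |S(p)|\le C_0^n|M|.$$

*Proof.* Let $U=\{g\le t\}$, a convex body with $0$ in its interior, and let $Z=U^\circ$. We have $M\subset U\cap(-U)\subset2M$. Taking polars gives
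$$\tfrac12M^\circ\subset\operatorname{conv}(Z\cup-Z)\subset Z-Z.$$
By (RS), $|Z|\ge8^{-n}|M^\circ|$.

Next,
$$g(y)\ge t(q\cdot y-1)\qquad(q\in Z,\ y\in\mathbb R^n).\tag{2}$$
For $y\in U$ the right side is nonpositive. Otherwise let $\lambda>1$ be the gauge of $y$ with respect to $U$. For $1<\lambda'<\lambda$, convexity gives $g(y)\ge\lambda'g(y/\lambda')>\lambda't$. Hence $g(y)\ge\lambda t\ge t\,q\cdot y$, which proves (2).

Take $s$ from (BS) for $Z$ and set $\Pi=p_0+\frac t2(s+Z)$. It has the stated volume. Each $p\in\Pi$ is $p_0+tq$ with $q\in\frac12(s+Z)\subset Z$. By (2), $p\cdot y\le F(x+y)-F(x)+t\le5$ for $y\in B$. Thus $\Pi\subset5B^\circ$.

Define the $p$-section
$$S(p)=x+\{y:g(y)-t\,q\cdot y\le2t\}.$$
It contains $x+M$, because $g(y)\le t$ and $|q\cdot y|\le1$ on $M$.

Let $y\in S(p)-x$ and $z\in Z$. The point $q'=q+\frac12(z-s)$ lies in $Z$, so (2) gives $t(q'\cdot y-1)\le2t+t\,q\cdot y$. This says $(z-s)\cdot y\le6$. Hence $S(p)-x\subset6(Z-s)^\circ$. By (BS) and (BM),
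$$|S(p)|\le\frac{6^n\kappa_n^2}{|Z|}\le\frac{48^n\kappa_n^2}{|M^\circ|}\le C_0^n|M|.\qquad∎$$

### A.3 Packing

**Proposition 3 (Packing inequality).** *Let finitely many pairs $(x_i,t_i)\in B\times(0,4]$ have disjoint cores, and take $\Pi_i$ and $S_i(p)$ from Lemma 2. Let $\psi\ge0$ be measurable on $5B^\circ$, with $\mu(S_i(p))\le\psi(p)$ whenever $p\in\Pi_i$. If $\bar\psi$ is the average of $\psi$ over $5B^\circ$, then*
$$\sum_it_i^n\le C^n\bar\psi.$$

*Proof.* Let $X_i$ be the cores and fix $p$. The sections $S_i(p)$ with $p\in\Pi_i$ are nested, so the largest contains all the corresponding cores. Hence
$$\sum_i\mathbf 1_{\Pi_i}(p)\,|X_i|\le\psi(p)\,|\Omega|.$$
Integrating over $p$ and using (BS) gives
$$\sum_i|\Pi_i|\,|X_i|\le\bar\psi\,|5B^\circ|\,|2B|\le10^n\kappa_n^2\,\bar\psi.$$
By Lemma 2 and (BM), $|\Pi_i|\,|X_i|\ge c^nt_i^n\kappa_n^2$. ∎

**Lemma 4 (Equal heights).** *Suppose that $k$ pairs $(x_i,t)\in B\times(0,4]$ have disjoint cores of total $\mu$-measure at most $\sigma$. Then $k\le C^n\sqrt\sigma\,t^{-n/2}$.*

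*Proof.* At most $\sigma/v$ cores have measure above $v$. Proposition 3 applies to the others with the constant function $\psi=(144C_0)^nv$, so they number at most $C^nv/t^n$. Take $v=\sqrt\sigma\,t^{n/2}$. ∎

## Appendix B. What one round reveals

### B.1 Holes

Let $P\subset\Omega$ be finite. A *hole* is a centrally symmetric convex body $H\subset\Omega$, with any centre, that is disjoint from $P$.

**Lemma 5 (Large holes are rare).** *Let $P$ consist of $N$ independent points with law $\mu$. Let $S\subset\Omega$ be measurable and $0<v\le\mu(S)$. The probability that $S$ contains a hole of measure at least $v$ is at most*
$$\exp\Big(C^n\log\frac{2\mu(S)}v-\frac{Nv}{7\cdot2^n}\Big).$$

*Proof.* Let $M$ be an origin-symmetric convex body and $\{q_i\}$ a $\frac12$-net of $M^\circ$ in its own norm, of size at most $5^n$. The polytope $\{y:q_i\cdot y\le\frac12\text{ for all }i\}$ lies between $\frac12M$ and $M$. So a hole of measure at least $v$ contains a polytope with at most $5^n$ facets and measure at least $2^{-n}v$.

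Put $a=2^{-n}v/\mu(S)$ and $b=(n+1)5^n$. Condition on the number $j$ of points in $S$. By (VC), the probability is at most
$$2(2j+1)^be^{-aj/3}\le2(12b/a)^be^{-aj/6},$$
where we used $2j+1\le(12b/a)e^{aj/(6b)}$. Since $j$ is binomial,
$$\mathbb Ee^{-aj/6}\le\exp\big(-N\mu(S)(1-e^{-a/6})\big)\le e^{-N\mu(S)a/7}.\qquad∎$$

Taking $S=\Omega$ gives two existence statements.

- **(H1)** For each $N\ge1$, some set of at most $N$ points has no hole of measure above $C^n\log(eN)/N$.
- **(H2)** For each $v\in(0,1]$, some set of at most $C^nv^{-1}\log(2/v)$ points has no hole of measure above $v$.

Only some holes matter for a given $F$. Put $\gamma=(32C_0)^{-n}$. Call a hole $H$ *$p$-heavy* if it lies in a $p$-section $S$ with $|H|>\gamma|S|$. Let $V(p)$ be the supremum of $\mu(H)$ over $p$-heavy holes, or $0$ if there are none. Let $\bar V$ be the average of $V$ over $5B^\circ$.

The supremum may be restricted to polytopes with rational vertices, so $V$ is jointly measurable in $p$ and $P$. Any upper bound on the measures of all holes also bounds $\bar V$.

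**Lemma 6 (Heavy holes are small on average).** *Fix $F\in\mathcal F$ and $\beta\in(0,1)$. For $N$ independent points with law $\mu$, with probability at least $1-\beta$,*
$$\bar V\le C^n\log(e/\beta)/N.$$

*Proof.* Fix $p$ and $v>0$. Every $p$-heavy hole with measure in $[v,2v]$ lies in the union of the $p$-sections of measure at most $2v/\gamma$. This union does not depend on $P$, and by nesting it has measure at most $2v/\gamma$. By Lemma 5, such a hole exists with probability at most $\exp(b-Nv/b)$, where now $b=C^n$ for a sufficiently large $C$.

Put $X(p)=NV(p)/b-b-1$. For $s\ge0$, a union bound over $v=2^jb(b+1+s)/N$, $j\ge0$, gives
$$\Pr(X(p)>s)\le\sum_{j\ge0}e^{b-2^j(b+1+s)}\le e^{-s}.$$
Thus $\mathbb Ee^{X(p)/2}\le2$. By Jensen's inequality, the average $\bar X$ over $p$ satisfies the same bound. Markov's inequality gives $\bar X\le2\log(2/\beta)$ with probability at least $1-\beta$. ∎

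### B.2 Atlases

**Definition.** Let $\mathcal G\subset\mathcal F$. A *patch of height $t$* is a triple $(x,A,t)$ such that $A$ is an origin-symmetric convex body, $x+2A\subset\Omega$, and one affine function $\ell$ satisfies
$$0\le G-\ell\le t\quad\text{on }x+2A,\qquad\text{for every }G\in\mathcal G.$$
An *atlas* is a finite family of patches whose sets $x+A$ cover $B$. Its *weight* is the sum of $t^n$ over its patches.

**Proposition 7 (From samples to an atlas).** *Let $0<\tau\le1$ and $F\in\mathcal G\subset\mathcal F$. Suppose that $|G-F|\le\tau$ on $P$ for all $G\in\mathcal G$. Then $\mathcal G$ has an atlas with all heights at least $\tau$ and weight at most $C^n(\tau^{n/2}+\bar V)$.*

*Proof.* Consider the levels $t=\tau,2\tau,4\tau,\dots,t_*$, where $2\le t_*<4$. For $x\in B$ and $M=M(x,t)$, call $(x,t)$ *resolved* if $P$ meets $z+\frac18M$ for every $z\in x+\frac12M$.

**Step 1: A resolved pair gives a patch.** Let $\ell$ be an affine function supporting $F$ at $x$. Then $0\le F-\ell\le t$ on $x+M$. For $G\in\mathcal G$ it follows that $-t\le G-\ell\le2t$ on $Q=P\cap(x+M)$.

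Since the pair is resolved, $x+\frac12M\subset\operatorname{conv}Q+\frac18M$. Comparing support functions gives $x+\frac38M\subset\operatorname{conv}Q$. Hence $G-\ell\le2t$ on $x+\frac38M$.

Choose $z_0\in P\cap(x+\frac18M)$. For $z\in x+\frac18M$ we have $2z_0-z\in x+\frac38M$, so
$$(G-\ell)(z)\ge2(G-\ell)(z_0)-(G-\ell)(2z_0-z)\ge-4t.$$
Therefore $(x,\frac1{16}M,6t)$ is a patch.

**Step 2: The exceptional case.** Suppose that some $(x,t_*)$ is unresolved. By (1), there is a hole containing a translate of $\frac18B$. Its measure is at least $16^{-n}>\gamma$. Since $\Omega$ is a $p$-section for every $p$, we get $\bar V\ge16^{-n}$. The single patch $(0,B,1)$ then suffices.

**Step 3: Selection.** Otherwise let $t(x)$ be the least level at which $x$ is resolved. Go through the levels in decreasing order. At each, select a maximal family of pairs $(x,t(x))$ of that level whose cores are disjoint from each other and from those already selected. By (1), every core contains a translate of $\frac{\tau}{288}B$, so the selection is finite. Call the selected pairs $(x_i,t_i)$ and put $M_i=M(x_i,t_i)$.

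For each $x\in B$, the core of $(x,t(x))$ meets the core of some $(x_i,t_i)$ with $t_i\ge t(x)$, say at $z$. Applying Lemma 1 twice gives
$$M(x,t(x))\subset M(x,t_i)\subset4M(z,t_i)\subset8M_i.$$
Hence $x\in x_i+\frac9{144}M_i=x_i+\frac1{16}M_i$. So the patches $(x_i,\frac1{16}M_i,6t_i)$ form an atlas.

**Step 4: Weight.** By Lemma 4 with $\sigma=1$, the pairs with $t_i=\tau$ contribute at most $C^n\tau^{n/2}$.

If $t_i>\tau$, then $(x_i,t_i/2)$ is unresolved. So $x_i+M_i$ contains a hole $H_i$ that is a translate of $\frac18M(x_i,t_i/2)$. By (1), $|H_i|\ge16^{-n}|M_i|$. For $p\in\Pi_i$, Lemma 2 gives $H_i\subset S_i(p)$ and $|S_i(p)|\le(16C_0)^n|H_i|$.

Thus $H_i$ is $p$-heavy and $\mu(S_i(p))\le V(p)/\gamma$. By Proposition 3 with $\psi=V/\gamma$, these pairs contribute at most $C^n\bar V$. ∎

## Appendix C. Theorems 1 and 2 proof: upper bounds

### C.1 Charts and Theorem 1(a)

Rescale so that $R=1$. Take a $\frac12$-net of the unit sphere with $J\le5^d\le25^n$ points. For each net point $u_0$, identify $u_0^\perp$ with $\mathbb R^n$ and let $B=B^n$. We call this a *chart*. *Measuring at $x$* means measuring in the direction of $u_0+x$. Every direction arises from some $x\in B$ in some chart.

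In a chart, put $F_K(x)=h_K(u_0+x)/3$. This function is convex and $\frac13$-Lipschitz on $\mathbb R^n$, and its restriction to $\Omega$ belongs to $\mathcal F$. For consistent $K,L$ and a measured point $x\in\Omega$,
$$|F_K(x)-F_L(x)|\le\varepsilon|u_0+x|/3\le\varepsilon.\tag{3}$$
Below, $\mathcal G$ is the family of functions $F_L$ with $L$ consistent with the answers so far. The strategy knows $\mathcal G$. Later answers only shrink it, so patches remain patches.

For the upper bound in Theorem 1(a), let $\eta=75\omega$. If $\eta>1$, use the trivial bound $\delta_H\le1$. Otherwise measure an $\eta$-net of $B$ in each chart, using at most $25^n(3/\eta)^n=m$ points. Radial projection from outside the unit ball is $1$-Lipschitz, so the directions form an $\eta$-net of the sphere. Support functions are $1$-Lipschitz, so the blind spot is at most $\varepsilon+2\eta$.

### C.2 The last round

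Call an atlas a *$\tau$-atlas* if its heights are at least $\tau$ and its weight is at most $C_2^n\tau^{n/2}$. Here $C_2$ is large enough for the weight bounds in C.3 and C.4. Those bounds do not depend on the constant $C_1$ used there, which is chosen afterwards.

**Lemma 8 (Last round).** *Suppose that every chart has a $\tau$-atlas, where $\tau\ge\varepsilon$ and $\sqrt\tau\ge125C_2\omega_2$. Then one more round of at most $m_2$ measurements gives blind spot at most $\varepsilon+500C_2\sqrt\tau\,\omega_2$.*

*Proof.* Let $\eta=125C_2\sqrt\tau\,\omega_2$, so that $\eta\le\tau$. For each patch $(x,A,t)$, measure an $\frac{\eta}{2t}$-net of $x+A$ in the norm $\|\cdot\|_A$ with unit ball $A$. The net has at most $(5t/\eta)^n$ points. The total is at most $25^n5^nC_2^n\tau^{n/2}/\eta^n=m_2$.

A convex function with values in $[0,t]$ on $x+2A$ is $t$-Lipschitz on $x+A$ for $\|\cdot\|_A$. So for consistent $K,L$, the difference $F_K-F_L$ is $2t$-Lipschitz there.

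Let $y\in x+A$ and let $z$ be a nearest net point. By (3),
$$|h_K(u_0+y)-h_L(u_0+y)|\le\varepsilon|u_0+z|+3\eta.$$
From $x+2A\subset2B$ and symmetry we get $A\subset B$. Hence $\varepsilon|z-y|\le\varepsilon\eta/(2t)\le\eta$. Dividing by $|u_0+y|\ge1$ shows that $\delta_H(K,L)\le\varepsilon+4\eta$. ∎

### C.3 Two rounds: Theorems 2(a), 2(b) and 1(b)

Let $\Lambda=\log(e/\beta)$ for Theorem 2(a), and $\Lambda=\log(em_1)$ for Theorem 2(b). Set
$$\tau=\varepsilon+C_1(\Lambda/m_1)^{2/n},\qquad C_1\ge(125C_2)^2.$$
If $\tau>1$, then $\Phi(\Lambda)\ge c\omega_2$, and the one-round bound with $m_2$ measurements suffices.

Assume $\tau\le1$. Then $m_1\ge C_1^{n/2}\ge J$. In each chart, spend $N=\lfloor m_1/J\rfloor\ge m_1/(2J)$ measurements on a set $P\subset\Omega$.

- For 2(a), take independent uniform points. Apply Lemma 6 to the true function $F_K$ in each chart, with failure probability $\beta/J$.
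- For 2(b), take the set from (H1).

Then $\bar V\le C^n\Lambda/m_1\le C^n\tau^{n/2}$ in all charts. In the second case this always holds. In the first it holds on an event of probability at least $1-\beta$ that depends only on $K$ and the sampled points.

By (3) and Proposition 7, every chart then has a $\tau$-atlas, whatever the errors were. The strategy chooses a $\tau$-atlas for $\mathcal G$ in each chart, and stops if there is none. Lemma 8 gives blind spot at most
$$\varepsilon+C\sqrt\tau\,\omega_2\le\varepsilon+C\Phi(\Lambda).$$

Theorem 1(b) follows with $\beta=1/3$ and $m_1=m_2=\lfloor m/2\rfloor$. The case $m=1$ is trivial. ∎

### C.4 Three rounds: Theorem 1(c)

Set $\tau=\varepsilon+C_1\omega^2$. If $\tau>1$, the one-round bound suffices, so assume $\tau\le1$. We construct a $\tau$-atlas in each chart using two deterministic rounds and $C^n\tau^{-n/2}$ measurements. For large $C_1$, the total over all charts is at most $m/2$. Lemma 8 with $m_2=\lfloor m/2\rfloor$ then finishes the proof.

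**Step 1: A Euclidean net.** Let $\rho=\sqrt\tau/8$ and measure a $(\rho/8)$-net $P$ of $\Omega$. It has at most $C^n\tau^{-n/2}$ points. Choose any $F\in\mathcal G$.

A pair $(x,t)$ is resolved whenever $\rho B\subset M(x,t)$. In particular, every $(x,t_*)$ is resolved. Step 3 of Proposition 7 therefore gives pairs $(x_i,t_i)$ with disjoint cores $X_i\subset\frac32B$, and an atlas with heights $6t_i$.

**Step 2: High patches are few.** Let $k_t$ be the number of selected pairs at level $t$. We claim that
$$k_t\le C^n(\tau/t)^{1/2}\,t^{-n/2}.\tag{4}$$
For $t=\tau$ this is Lemma 4. Let $t_i=t>\tau$ and $x\in X_i$. The pair $(x_i,t/2)$ is unresolved, and
$$M(x,t)\subset2M(x_i,t)\subset4M(x_i,t/2).$$
So $M(x,t)$ does not contain $4\rho B$.

Regard $F$ again as a Lipschitz convex function on all of $\mathbb R^n$, and put $D_x(y)=F(x+y)+F(x-y)-2F(x)$. Since $x+4\rho B\subset\Omega$, some $y_0\in4\rho B$ has $D_x(y_0)>t$. The function $D_x$ is nonnegative and convex. By Jensen's inequality on $y_0+4\rho B$, its average over $8\rho B$ exceeds $2^{-n}t$.

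For a $1$-Lipschitz function $f$ on $\mathbb R$ and $h>0$, telescoping gives
$$\int_a^b\big(f(s+h)+f(s-h)-2f(s)\big)\,ds\le2h^2.$$
Apply this on lines parallel to $y$ and use $\kappa_{n-1}\le C^n\kappa_n$. The result is
$$\int_{\frac32B}D_x(y)\,dx\le C^n|y|^2\,|\Omega|.$$
Averaging over $y\in8\rho B$ shows that the cores at level $t$ have total measure at most $C^n\tau/t$. Lemma 4 now gives (4).

**Step 3: Resampling.** Take a patch $(x,A,6t)$ with affine function $\ell$. The functions $y\mapsto(G-\ell)(x+y)/(6t)$, for $G\in\mathcal G$, map $2A$ into $[0,1]$. So Appendices A and B apply to them with $A$ in place of $B$.

Put $\tau'=\tau/(6t)$. In the second round, measure the translate by $x$ of the set from (H2) for $2A$, with $v=\tau'^{\,n/2}$. By (3), the rescaled consistent functions differ by at most $\tau'$ on that set. Proposition 7 gives an atlas covering $A$, with heights at least $\tau'$ and weight at most $C^n\tau'^{\,n/2}$. After rescaling back, it covers $x+A$, has heights at least $\tau$, and has weight at most $C^n(t\tau)^{n/2}$.

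Do this for all patches at once, and write $t=2^j\tau$. By (4), the number of measurements is at most
$$C^n\sum_{j\ge0}k_t\,(t/\tau)^{n/2}(j+1)\le C^n\tau^{-n/2}\sum_{j\ge0}(j+1)2^{-j/2}.$$
The total weight is at most
$$C^n\sum_{j\ge0}k_t\,(t\tau)^{n/2}\le C^n\tau^{n/2}\sum_{j\ge0}2^{-j/2}.$$
Both series converge, so the new patches form a $\tau$-atlas at the claimed cost. ∎

## Appendix D. Theorems 1 and 2 proof: tightness

**Step 1: Unmeasured axes.** Let $\xi$ be a uniform unit vector. The sine of the angle between the line $\mathbb R\xi$ and a fixed direction has density proportional to $s^{n-1}(1-s^2)^{-1/2}$ on $[0,1]$. Substituting $s=as'$ shows that this sine is below $a\le1$ with probability at most $a^n$.

Put $\phi_j=\arcsin(\omega_j/10)$. Given any $m_j$ directions, all of them make angle at least $\phi_j$ with $\mathbb R\xi$ with probability at least $9/10$.

**Step 2: Two profiles.** For $\phi_2\le\theta\le\pi/2$, define
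$$K_\xi=RB^d\cap\{x:|x\cdot\xi|\le R\cos\theta\}.$$
At angle $\phi$ from $\mathbb R\xi$, its support function is $h(\phi)=R\cos(\max\{\theta-\phi,0\})$. This is nondecreasing in $\phi$. Put
$$b=h(\phi_2)+\varepsilon,\qquad L_\xi=\operatorname{conv}(K_\xi\cup\{\pm b\xi\}).$$
Then $L_\xi$ is a profile if $b\le R$. At angles $\phi\ge\phi_2$ we have $h_{K_\xi}\le h_{L_\xi}\le h_{K_\xi}+\varepsilon$. At those angles the answer $h_{K_\xi}+h_{L_\xi}$ is valid for both bodies. Evaluating at $\xi$ gives
$$\delta_H(K_\xi,L_\xi)\ge\varepsilon+2R\sin(\theta-\phi_2/2)\sin(\phi_2/2)\ge\varepsilon+cR\,\theta\,\omega_2.\tag{5}$$

**Step 3: Theorem 1(a).** Take $m_2=m$ and $\theta=\pi/2$. Then $b\le R/10+\varepsilon\le R$. Let the true profile be $K_\xi$. Answer $h_{K_\xi}+h_{L_\xi}$ at angles at least $\phi_2$, and answer exactly elsewhere.

If $\xi$ is uniform and independent of the coins, then $L_\xi$ is consistent with probability at least $9/10$. By averaging, the same holds for some fixed $\xi$. Now apply (5).

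**Step 4: Theorem 1(d).** In this step and the next, take $\theta=\alpha+\phi_1$, where $\alpha=\arccos(1-\varepsilon/R)$. We have $\sqrt{2\varepsilon/R}\le\alpha\le\pi/3$, so $\phi_2\le\theta\le\pi/2$. Also $h(\phi_2)\le h(\phi_1)=R-\varepsilon$, so $b\le R$. The right side of (5) is at least $\varepsilon+c\Phi(1)$.

At angles at least $\phi_1$, both support functions lie in $[R-\varepsilon,R]$. At those angles the constant answer $2R-\varepsilon$ is valid for both bodies.

Take $m_1=m_2=m$, let the true profile be $RB^d$, and always answer $2R-\varepsilon$. After any run of any strategy, Step 1 supplies an axis at angle at least $\phi_1$ from all measured directions. Then $K_\xi$ and $L_\xi$ are both consistent, which proves Theorem 1(d).

**Step 5: Theorem 2(c).** Let the true profile be $K_\xi$. Answer $2R-\varepsilon$ at angles at least $\phi_1$, answer $h_{K_\xi}+h_{L_\xi}$ at angles in $[\phi_2,\phi_1)$, and answer exactly elsewhere.

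Consider a reference run with the same coins in which all first-round answers equal $2R-\varepsilon$. Its two batches do not depend on $\xi$. For uniform $\xi$, with probability at least $4/5$, batch $j$ lies at angles at least $\phi_j$ from $\mathbb R\xi$ for both $j=1,2$. On this event the actual run measures the same directions as the reference run, and $L_\xi$ is consistent. Averaging gives a fixed $\xi$ with the same guarantee. ∎

## Appendix E. Theorem 3 proof: Danzer's problem

In this appendix $B=B^n$, and $c(n),C(n)$ denote positive constants depending only on $n$.

**Part (a).** Apply $(\mathrm{DR}_n)$ in the cube $[-2,2]^n\supset\Omega$. For each $N\ge1$, it gives at most $N$ points of $\Omega$ whose holes all have measure at most $C(n)/N$. Use these sets in place of (H1) in Appendix C.3, with $\Lambda=C(n)$ and $m_1=m_2=\lfloor m/2\rfloor$.

**Part (b).** By scaling we may take $R=9\sqrt n$. Let $Q=[0,1]^n$ and fix $\Gamma\ge1$. Since $(\mathrm{DR}_n)$ fails, there is $v>0$ such that every set of at most $\Gamma/v$ points misses a convex body in $Q$ of volume at least $v$.

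Take any sequence of deterministic two-round strategies with budgets $m\to\infty$. We show that, along a subsequence, their worst-case blind spots are at least $c(n)\Gamma^{1/n}m^{-2/n}$. Since $\Gamma$ and the sequence are arbitrary, this proves (b).

**Step 1: Functions give bodies.** Let $G$ be convex and $2$-Lipschitz on $\mathbb R^n$, with $0<G(0)\le7\sqrt n$. Let $K_G$ be the convex hull of $2B\times\{0\}$ and all points $\pm(a,b)$ such that $b\ge0$ and $a\cdot x+b\le G(x)$ for all $x$. These points satisfy $|a|\le2$ and $b\le G(0)$, so $K_G$ is a profile. Moreover,
$$h_{K_G}(x,0)=2|x|,\qquad h_{K_G}(x,1)=\max\{2|x|,G(x)\}.\tag{6}$$
For the second identity, note that $-(a\cdot x+b)\le2|x|$ for every such point. Also, if $G(x)>2|x|$, an affine function supporting $G$ at $x$ has $b>0$.

We identify the directions of $\pm(x,1)$ with the point $x\in\mathbb R^n$. By (6), the remaining directions cannot distinguish any two bodies $K_G$.

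**Step 2: Many holes of one shape.** By John's theorem, a convex body in $Q$ of volume at least $v$ contains an ellipsoid of volume at least $n^{-n}v$. These ellipsoids form a compact family. So there is a finite list of $I=I(n,v)$ centred ellipsoids, each of volume at least $(2n)^{-n}v$, such that every such body contains a translate of one of them.

Divide $Q$ into $N^n$ equal closed cubes, where $N=\lceil(2^{n+1}mv/\Gamma)^{1/n}\rceil$. Each point lies in at most $2^n$ cubes. Hence at least half of the cubes contain at most $\Gamma/v$ first-round points.

Pass to a subsequence. For one fixed ellipsoid $E$ in the list, a fraction at least $1/(2I)$ of the cubes then contain a translate of $E/N$ with no first-round point. Write $E/N=\lambda TB$, where $T$ is a fixed symmetric matrix with least eigenvalue $1$. Then $\lambda\to0$, and for large $m$,
$$\lambda^n\det T\ge c(n)\,\Gamma/m.\tag{7}$$

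Along a further subsequence, the union of these cubes converges in the Hausdorff metric to a compact set $Y\subset Q$. Every neighbourhood of $Y$ eventually contains the union, so $|Y|\ge1/(2I)$. Every point of $Y$ is a limit of centres of the empty ellipsoids.

**Step 3: A vertex in each of many holes.** Put $\|x\|=|T^{-1}x|$, so that $\|x\|\le|x|$. Choose a maximal set $p_1,\dots,p_k\in B$ with $|T(p_i-p_j)|\ge3$ for $i\ne j$. Comparing volumes gives
$$k\ge3^{-n}\det T.\tag{8}$$
Since $|Y|>0$ and translation is continuous in $L^1$, there are $y_0\in Y$ and $\sigma>0$ such that $y_i=y_0+\sigma T^2p_i\in Y$ for all $i$. None of these choices depends on $m$.

Let
$$\ell_i(x)=4\sqrt n+p_i\cdot\big(x-\tfrac12(y_0+y_i)\big).$$
This is the tangent at $y_i$ to the quadratic $4\sqrt n+\|x-y_0\|^2/(2\sigma)$. For $j\ne i$ we have $\|y_i-y_j\|\ge3\sigma$, so
$$\ell_i(y_i)-\ell_j(y_i)=\frac{\|y_i-y_j\|^2}{2\sigma}>\|y_i-y_j\|.\tag{9}$$

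Choose ellipsoids $E_i=\{x:\|x-z_i\|\le\lambda\}\subset Q$ with no first-round point and with $z_i\to y_i$. Define
$$f(x)=\max_i\big(\ell_i(x)+\|x-z_i\|\big).$$
By (9) and continuity, for large $m$ the $i$th term is the strict maximum throughout $E_i$. In particular, the $E_i$ are disjoint. Also $f(x)\ge2\sqrt n\ge2|x|$ on $Q$.

**Step 4: Defeating the second round.** Give the strategy the exact first-round widths of $K_f$, and consider its second batch. Some $E_i$ contains at most $m/k$ points of that batch.

For $m\ge k$, put $\rho=\frac\lambda6(k/m)^{1/n}\le\lambda/6$. The $\|\cdot\|$-balls of radius $\rho$ about those points have total volume at most $6^{-n}|E_i|$. So some $z$ with $\|z-z_i\|\le\lambda/3$ lies in none of them. The ball of radius $\rho$ about $z$ lies in $E_i$ and contains no point of either round.

For $s\in\{0,\rho\}$, define
$$G_s(x)=\max\Big\{f(x),\ \ell_i(x)+\tfrac13\big(\lambda+\max\{\|x-z\|,s\}\big)\Big\}.$$
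The functions $f$, $G_0$ and $G_\rho$ all satisfy the hypotheses of Step 1.

If $\|x-z_i\|>\lambda$, the second entry is at most $\ell_i(x)+\frac79\|x-z_i\|$, so $G_s(x)=f(x)$. Both bodies $K_{G_s}$ therefore give the same first-round answers as $K_f$, and lead to the same second batch. The functions $G_0$ and $G_\rho$ agree wherever $\|x-z\|\ge\rho$, so their second-round answers agree too.

Since $f(z)\le\ell_i(z)+\lambda/3$, we have $G_s(z)=\ell_i(z)+(\lambda+s)/3$. By (6), (7) and (8),
$$\delta_H(K_{G_0},K_{G_\rho})\ge\frac{\rho}{3\sqrt{n+1}}\ge c(n)\Big(\frac{\lambda^n\det T}{m}\Big)^{1/n}\ge c(n)\,\Gamma^{1/n}m^{-2/n}.\qquad∎$$
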